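# Sharp lower bounds on the combined bias of uncorrected composite $L^p$-quantile-based estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite estimators of extreme quantiles rest on two approximations: Pareto extrapolation, and the proportionality of high $L^p$-quantiles to quantiles. Each can be exact on its own. We determine how small the two errors can be together, over all continuous distributions with tail index $0<\gamma<1/(p-1)$ and a finite moment of order $p-1$. The smallest combined error at level $1-1/t$ is a power of $t$, with a logarithmic factor in one case, unless $p<2$ and $2/(p+2)\le\gamma\le2/p$. In that window we construct distributions for which both errors are $O(\exp(-t^\theta))$, and we find the exact range of possible $\theta$. For independent data, $\gamma<1/[2(p-1)]$ and a finite moment of order $2(p-1)$, we deduce the critical rate for the uncorrected tail index and extreme quantile estimators, taken jointly over a range of anchor levels. It is at best $n^{-1/3}$ outside the window and parametric up to logarithms inside. In the Hall–Welsh model, with the same restriction on $\gamma$ and suitable pilot estimators, we also show that the corrected tail index and quantile estimators of Stupfler and Usseglio-Carleve need only the first of their three bias conditions.

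**Keywords.** Bias, Cauchy transform, expectiles, extrapolation, heavy tails, lower bounds, $L^p$-quantiles.

## 1 Introduction

An extreme quantile of a heavy-tailed distribution is usually estimated by extrapolating an intermediate order statistic along a power law (Weissman, 1978). The composite method of Daouia et al. (2019) extrapolates an empirical $L^p$-quantile instead. This is the minimizer of an asymmetric $p$th power loss, and for $p=2$ it is the expectile of Newey and Powell (1987). The result is converted into a quantile by means of the limiting ratio of the two risk measures, which depends only on $p$ and the tail index $\gamma$.

Stupfler and Usseglio-Carleve (2023) trace the bias of this method to these two steps, extrapolation and conversion. They introduce an $L^p$-quantile-based tail index estimator, correct both errors, and prove asymptotic normality under three bias conditions. The first is the usual second-order condition, while the other two concern the center and the left tail of the distribution. The second condition excludes rates faster than $n^{-1/3}$, with or without correction. These conditions, however, bound separately several terms that have different signs. They do not reveal whether the limitation belongs to the method or to its analysis.

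The closest earlier results are of two kinds. Second-order expansions of the conversion error are given by Mao et al. (2015), Daouia et al. (2019), Mao et al. (2023) and Stupfler and Usseglio-Carleve (2023). They assume second-order regular variation, and give only an upper bound when their leading terms cancel. Distributions with no conversion error are also known: see Koenker (1993) for $p=2$, and Bernardi et al. (2017) and Bignozzi et al. (2024) for Student distributions. These have an extrapolation error of polynomial order. We know of no earlier lower bound valid for all heavy-tailed distributions, and of no example in which both errors decay faster than every power.

We provide both, for continuous distributions with $0<\gamma<1/(p-1)$ and a finite moment of order $p-1$. The answer is governed by the window
$$I_p=\left[\frac{2}{p+2},\frac2p\right]\ \text{ if }1<p<2,\qquad I_p=\emptyset\ \text{ if }p\ge2,$$
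and is summarized in Table 1. Outside the window, the two tails contribute errors of the same sign once the mean is accounted for. Inside it, cancellation to all orders is possible.

| Parameters | Smallest combined error at level $1-1/t$ | Critical rate |
|---|---|---|
| $p\ne2$, $\gamma<1/2$ | $t^{-2\gamma}$ | $n^{-2\gamma/(1+4\gamma)}$ |
| $p\ne2$, $\gamma=1/2$ | $t^{-1}\log t$ | $n^{-1/3}$ |
| $p=2$, or $\gamma>1/2$ with $\gamma\notin I_p$ | $t^{-1}$ | $n^{-1/3}$ |
| $\gamma$ an endpoint of $I_p$ | $\exp(-t^\theta)$, any $\theta<\gamma/2$ | $n^{-1/2}(\log n)^{1/\gamma}$ |
| $\gamma$ interior to $I_p$ | $\exp(-t^\theta)$, any $\theta<\gamma$ | $n^{-1/2}(\log n)^{1/(2\gamma)}$ |

Table 1: Best possible behavior over all distributions. The last column concerns the uncorrected estimators, in the sense of Theorem 3. It assumes $\gamma<1/[2(p-1)]$ and a finite moment of order $2(p-1)$.

Section 2 defines the two errors. Section 3 states the bounds and their consequences for the uncorrected and corrected estimators. Section 4 gives examples. All proofs are in the Appendices.

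## 2 Setting, notation and model

Fix $p>1$ and $0<\gamma<1/(p-1)$. Let $\mathcal F_{p,\gamma}$ be the set of continuous distribution functions $F$ such that $\overline F=1-F$ is regularly varying with index $-1/\gamma$ and $\mathbb E|Y|^{p-1}<\infty$ when $Y\sim F$. For $y>0$, put
$$W(y)=\mathbb E\left[(Y/y-1)_+^{p-1}\right],\qquad M(y)=\mathbb E\left[|Y/y-1|^{p-1}\right],\qquad \overline F^{(p)}(y)=\frac{W(y)}{M(y)}.$$
The function $\overline F^{(p)}$ is continuous and eventually strictly decreasing. For $\alpha$ close to 1, the $L^p$-quantile $q_\alpha(p)$ solves $\overline F^{(p)}(y)=1-\alpha$. Write $q_\alpha(1)$ for the ordinary quantile and $U_r(t)=q_{1-1/t}(r)$. Then (Daouia et al., 2019)
$$\frac{U_p(t)}{U_1(t)}\to[g_p(\gamma)]^{-\gamma},\qquad g_p(\gamma)=\frac{\gamma}{B(p,\gamma^{-1}-p+1)},$$
where $B$ is the Beta function. The map $g_p$ is a decreasing diffeomorphism from $(0,1/(p-1))$ onto $(0,\infty)$.

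Let $C=\lim t^{-\gamma}U_1(t)$ if this limit exists in $(0,\infty)$, and $C=1$ otherwise. The *extrapolation error*, the *proportionality error* and the *combined error* are
$$\delta_E(t)=\frac{U_1(t)}{Ct^\gamma}-1,\qquad \delta_P(t)=[g_p(\gamma)]^\gamma\frac{U_p(t)}{U_1(t)}-1,\qquad \Delta(t)=|\delta_E(t)|+|\delta_P(t)|.$$
When the limit exists, $\delta_E(t)$ is the relative error made by extrapolating from level $1-1/t$ to arbitrarily high levels with the true $\gamma$. When it does not, $\Delta$ does not tend to 0.

## 3 Main results

### 3.1 A trade-off between the two errors

For $\gamma\notin I_p$, define
$$\omega_{p,\gamma}(t)=\begin{cases}t^{-2\gamma}&\text{if }p\ne2,\ \gamma<1/2,\\ t^{-1}\log t&\text{if }p\ne2,\ \gamma=1/2,\\ t^{-1}&\text{if }p=2\text{ or }\gamma>1/2.\end{cases}$$
Let $\kappa$ be the corresponding exponent, so that $\kappa=1$ if $p=2$ and $\kappa=\min(2\gamma,1)$ otherwise. In the third case we also set
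$$\lambda_p(\gamma)=1-\frac{\sin(\pi(\gamma^{-1}-p+1))}{\sin(\pi\gamma^{-1})},\qquad \mu_p(\gamma)=\frac{[g_p(\gamma)]^2}{g_p(\gamma/2)}-1,$$
with $\lambda_2(\gamma)=2$ for all $\gamma$.

**Theorem 1.** *Let $\gamma\notin I_p$.*

*i) Every $F\in\mathcal F_{p,\gamma}$ satisfies $\limsup_{t\to\infty}\Delta(t)/\omega_{p,\gamma}(t)>0$. There is an $F\in\mathcal F_{p,\gamma}$, with support bounded below, such that $\Delta=O(\omega_{p,\gamma})$.*

*ii) Suppose that $p=2$ or $\gamma>1/2$. Every $F\in\mathcal F_{p,\gamma}$ with $\Delta(t)=O(1/t)$ satisfies*
$$\limsup_{t\to\infty}t|\delta_P(t)|+|\mu_p(\gamma)|\limsup_{t\to\infty}t|\delta_E(t)|\ \ge\ \gamma|\lambda_p(\gamma)|>0.\tag{3.1}$$
*This is sharp: for each $e_0\in\mathbb R$, some $F\in\mathcal F_{p,\gamma}$ has $t\delta_E(t)\to e_0$ and $t\delta_P(t)\to\mu_p(\gamma)e_0-\gamma\lambda_p(\gamma)$.*

No second-order condition is imposed on the right tail, and no regularity is imposed on the left tail.

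### 3.2 Cancellation to all orders

For $\gamma\in I_p$, let $\theta^\star=\gamma$ if $\gamma$ is interior to $I_p$, and $\theta^\star=\gamma/2$ if it is an endpoint.

**Theorem 2.** *Let $1<p<2$ and $\gamma\in I_p$.*

*i) For each $\theta\in(0,\theta^\star)$, there is an $F\in\mathcal F_{p,\gamma}$ with $\Delta(t)=O(\exp(-t^\theta))$. It has finite absolute moments of every order in $(0,1/\gamma)$. If $\gamma=2/p$, it is supported on $[0,\infty)$.*

*ii) There are no $F\in\mathcal F_{p,\gamma}$ and $c>0$ such that $\Delta(t)=O(\exp(-ct^{\theta^\star}))$.*

The examples are explicit perturbations of the distribution with Cauchy transform
$$\mathbb E\left[\frac1{z-Y}\right]=\frac{1}{z+e^{i\pi p/2}z^{1-1/\gamma}}.$$
This is one of the Boolean stable laws of Speicher and Woroudi (1997); see also Arizmendi and Hasebe (2014). The phase $e^{i\pi p/2}$ removes the leading term of $M-1$. The window $I_p$ is the range of $\gamma$ in which this phase gives a positive measure. The perturbation then removes all the later terms at once.

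*Remark.* For nonnegative variables with $\gamma>1$, Proposition 2 in the preprint of Stupfler and Usseglio-Carleve (2023) gives the term of order $1-\alpha$ the coefficient $\lambda_p(\gamma)-g_p(\gamma)$. The computation in Lemma A.2 below gives $\lambda_p(\gamma)$, which tends to 0 as $p\to1$ and vanishes at $\gamma=2/p$. We do not use that proposition.

### 3.3 Rates of the uncorrected estimators

From now on $\gamma<1/[2(p-1)]$, and $\mathcal F^\circ_{p,\gamma}$ is the set of $F\in\mathcal F_{p,\gamma}$ with $\mathbb E|Y|^{2(p-1)}<\infty$. Given $n$ independent copies of $Y$, hats denote empirical versions of $\overline F$, $W$, $M$ and $\overline F^{(p)}$.

Let $\alpha_n=1-k_n/n$ be an intermediate level, meaning that the real sequence $k_n$ satisfies $k_n\to\infty$ and $k_n/n\to0$. Let $\widehat q_n$ be the empirical $L^p$-quantile at this level. For an extreme level $\alpha_n'$, put $d_n=(1-\alpha_n)/(1-\alpha_n')$. The uncorrected tail index estimator $\widehat\gamma_n$ of Stupfler and Usseglio-Carleve (2023), and the associated composite quantile estimator, are defined by
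$$g_p(\widehat\gamma_n)=\frac{\widehat{\overline F}(\widehat q_n)}{1-\alpha_n},\qquad \widetilde q^{\,\star}_n=\widehat q_n\,[d_n\,g_p(\widehat\gamma_n)]^{\widehat\gamma_n}.$$

Without a second-order condition, the bias may oscillate and vanish at isolated levels. We therefore ask, as limit theorems in this area do, for validity over a whole range of anchors. Call an intermediate sequence $(\overline k_n)$ *admissible* for $F$ if, with $\alpha_n'=1-1/n$, both
$$\sqrt{k_n}\,(\widehat\gamma_n-\gamma)\quad\text{and}\quad\frac{\sqrt{k_n}}{\log k_n}\left(\frac{\widetilde q^{\,\star}_n}{q_{\alpha_n'}(1)}-1\right)\tag{3.2}$$
are bounded in probability whenever $k_n\to\infty$ and $k_n\le\overline k_n$. The asymptotic variance found by Stupfler and Usseglio-Carleve can be written
$$v_p(\gamma)=\left(\frac{g_p(\gamma)}{g_p'(\gamma)}\right)^2\sigma_p^2(\gamma),\qquad\sigma_p^2(\gamma)=\frac{g_p(\gamma)}{g_{2p-1}(\gamma)}-\frac1{g_p(\gamma)}>0.$$

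**Theorem 3.** *Let $\gamma<1/[2(p-1)]$.*

*i) Let $\gamma\notin I_p$ and $0<\beta<1$. The sequence $n^\beta$ is admissible for some $F\in\mathcal F^\circ_{p,\gamma}$ if $\beta<2\kappa/(1+2\kappa)$, and for none if $\beta>2\kappa/(1+2\kappa)$.*

*ii) Let $\gamma\in I_p$ and $\beta>0$. The sequence $n/(\log n)^\beta$ is admissible for some $F\in\mathcal F^\circ_{p,\gamma}$ if and only if $\beta>1/\theta^\star$.*

*In the positive cases, $F$ can be chosen so that each quantity in (3.2) converges in distribution to $\mathcal N(0,v_p(\gamma))$. If $\gamma<1$, the same conclusions hold among distributions with a finite mean when $\widetilde q^{\,\star}_n$ and $q_{\alpha_n'}(1)$ are replaced by the expectile estimator $\widetilde q^{\,\star}_n[g_2(\widehat\gamma_n)]^{-\widehat\gamma_n}$ and its target $q_{\alpha_n'}(2)$.*

### 3.4 What bias correction gains

The corrected estimators are designed for the following Hall–Welsh model, where $\rho<0$ and $b\ne0$.

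$\mathcal H(\gamma,\rho,b)$: as $y\to\infty$, $\ \overline F(y)=(y/C)^{-1/\gamma}\left[1+(b/\rho)(y/C)^{\rho/\gamma}(1+o(1))\right]$.

This is second-order regular variation with auxiliary function $A(t)=b\gamma t^\rho$. Given pilot estimators $\overline\gamma,\overline\rho,\overline b$, put
$$B_n(x)=\frac{\overline b}{\overline\rho}\left(\frac{g_p(x)}{g_p(x/(1-\overline\rho))}-1\right)\left[\widehat{\overline F}(\widehat q_n)\right]^{-\overline\rho}.$$
In our notation, the corrected estimators of Stupfler and Usseglio-Carleve (2023) are given by
$$g_p(\widetilde\gamma_n)=\frac{\widehat{\overline F}(\widehat q_n)}{1-\alpha_n}\,\frac{1+B_n(\overline\gamma)}{\widehat M(\widehat q_n)},\qquad\widetilde q_n^{\,\star,\mathrm{RB}}=\widehat q_n\,(d_nT_n)^{\widetilde\gamma_n}\frac{\Pi_n(d_n)}{\Pi_n(1/T_n)},$$
where
$$T_n=\frac{g_p(\widetilde\gamma_n)\widehat M(\widehat q_n)}{1+B_n(\widetilde\gamma_n)},\qquad\Pi_n(x)=1+\overline b\,\widetilde\gamma_n(1-\alpha_n)^{-\overline\rho}\,\frac{x^{\overline\rho}-1}{\overline\rho}.$$

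**Theorem 4.** *Let $\gamma<1/[2(p-1)]$.*

*i) Let $F\in\mathcal F_{p,\gamma}$ satisfy $\mathcal H(\gamma,\rho,b)$. Assume that the pilot estimators are consistent, that $(\overline\rho-\rho)\log n=o_{\mathbb P}(1)$, and that $\sqrt{k_n}(n/k_n)^\rho=O(1)$. Then $\sqrt{k_n}(\widetilde\gamma_n-\gamma)\xrightarrow{d}\mathcal N(0,v_p(\gamma))$. If also $d_n\to\infty$ and $\log d_n=o(\sqrt{k_n})$, then*
$$\frac{\sqrt{k_n}}{\log d_n}\left(\frac{\widetilde q_n^{\,\star,\mathrm{RB}}}{q_{\alpha_n'}(1)}-1\right)\xrightarrow{d}\mathcal N(0,v_p(\gamma)).$$

*ii) Let $\gamma\notin I_p$ and let $F\in\mathcal F^\circ_{p,\gamma}$ satisfy $\mathcal H(\gamma,\rho,b)$ with $|\rho|>\kappa$. There is a $c>0$ such that, for every intermediate sequence,*
$$\liminf_{n\to\infty}\mathbb P\left(|\widehat\gamma_n-\gamma|\ge c\,n^{-\kappa/(1+2\kappa)}\right)>0.$$

*iii) Let $\gamma\in I_p$. For every $\rho<0$ outside a discrete set, some $F\in\mathcal F^\circ_{p,\gamma}$ satisfies $\mathcal H(\gamma,\rho,b)$ for some $b\neq0$ and has $\widehat\gamma_n-\gamma=O_{\mathbb P}(n^{\rho/(1-2\rho)})$ when $k_n=n^{-2\rho/(1-2\rho)}$.*

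Part i) removes the second and third bias conditions from Corollary 1 and Theorem 2(i) of Stupfler and Usseglio-Carleve (2023). On the left tail it requires only the moment that defines $L^p$-quantiles. The reason is that $\widehat M$ cancels exactly, leaving an average over excess ratios, as in the residual estimators of Segers (2001).

The corrected estimator thus attains the rate $n^{\rho/(1-2\rho)}$ of Hall and Welsh (1984). Under the assumptions of both i) and ii), correction gains a power of $n$ for every distribution, whatever deterministic anchor sequence is used for $\widehat\gamma_n$.

## 4 Examples

**Equality in the trade-off.** The distribution of Koenker (1993) has $q_\alpha(1)=q_\alpha(2)=(2\alpha-1)/\sqrt{\alpha(1-\alpha)}$. Here $\gamma=1/2$, $\delta_P=0$ and $t\delta_E(t)\to-3/2$. Since $\mu_2(1/2)=-2/3$, both sides of (3.1) equal 1.

**A small tail index.** The simulations of Stupfler and Usseglio-Carleve (2023) include Burr and Fréchet models with $\gamma=0.1$ and $\rho=-1$. Their conditions allow rates up to $n^{-1/12}$ for these models, while Theorem 4i) gives $n^{-1/3}$. For $p\in(1,6)\setminus\{2\}$, the uncorrected estimator cannot beat $n^{-1/7}$, however the distribution is altered below a fixed threshold within $\mathcal F^\circ_{p,\gamma}$.

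**Inside the window.** For the value $p=1.4$ recommended by Daouia et al. (2019), the window is $[10/17,10/7]$. For $p=5/4$ and $\gamma=8/5$, the examples are nonnegative. For each $\eta>0$, one of them gives the uncorrected tail index estimator the rate $n^{-1/2}(\log n)^{5/8+\eta}$.

## Appendix A Preliminary results

Throughout, $a=p-1$, $s=1/\gamma>a$, $g=g_p(\gamma)$ and $u(y)=(y/C)^{-s}$. The positive constants $c$ and $K$ may change from line to line.

Let $\nu(dx)=ga(x-1)^{a-1}x^{-s}dx$ on $(1,\infty)$. This is a probability measure because $1/g=aB(a,s-a)$. Put
$$\varepsilon(y)=\frac{\overline F(y)}{u(y)}-1,\qquad\overline\varepsilon(y)=\int\varepsilon(xy)\,\nu(dx).$$
Integration by parts gives
$$W(y)=a\int_1^\infty(x-1)^{a-1}\overline F(xy)\,dx=\frac{u(y)}g\,(1+\overline\varepsilon(y)).\tag{A.1}$$
For every $F\in\mathcal F_{p,\gamma}$, we have $W\sim\overline F/g$ by Potter's bounds, and $M\to1$ by dominated convergence. Since $\overline F(U_1(t))=\overline F^{(p)}(U_p(t))=1/t$,
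$$(1+\delta_E(t))^s=1+\varepsilon(U_1(t)),\qquad[(1+\delta_E(t))(1+\delta_P(t))]^s=\frac{1+\overline\varepsilon(U_p(t))}{M(U_p(t))}.\tag{A.2}$$

The first lemma translates bounds on $\Delta$ into bounds on $\overline F$ and $M$, which are linear in the distribution.

**Lemma A.1.** *Let $F\in\mathcal F_{p,\gamma}$, and let $\omega$ be eventually nonincreasing with limit 0.*

*i) If $\Delta=O(\omega)$, then $|\varepsilon(y)|+|\overline\varepsilon(y)|+|M(y)-1|=O(\omega(cy^s))$ for some $c>0$.*

*ii) If $|\varepsilon(y)|+|M(y)-1|=O(\omega(y^s))$, then $\Delta(t)=O(\omega(ct))$ for some $c>0$.*

*Proof.* Under either assumption $\overline F\sim u$. Thus $\overline F(y)$ and $\overline F^{(p)}(y)$ have order $y^{-s}$, and $U_1(t)$ and $U_p(t)$ have order $t^\gamma$. Also $|\overline\varepsilon(y)|\le\sup_{x\ge y}|\varepsilon(x)|$. Part ii) now follows from (A.2).

For i), let $t=1/\overline F(y)$. Then $U_1(t)\le y\le U_1(t+)$, so $1+\varepsilon(y)=(y/(Ct^\gamma))^s$ lies between $(1+\delta_E(t))^s$ and $(1+\delta_E(t+))^s$. This bounds $\varepsilon$, and hence $\overline\varepsilon$. Every large $y$ is a value of $U_p$, so the second identity in (A.2) bounds $M-1$. □

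The second lemma identifies the obstruction outside the window. Let $V(y)=\mathbb E[Y^2\mathbb 1_{\{0<Y\le y\}}]$ and
$$m(y)=\begin{cases}\lambda_p(\gamma)u(y)/g&\text{if }a=1\text{ or }s<2,\\ \frac12a(a-1)\,y^{-2}V(y)&\text{otherwise.}\end{cases}$$

**Lemma A.2.** *Let $\gamma\notin I_p$, $F\in\mathcal F_{p,\gamma}$ and $\overline F\sim u$. Then $|m(y)|$ has exact order $\omega_{p,\gamma}(y^s)$, the function $M-1$ eventually has constant sign, and*
$$\liminf_{y\to\infty}|M(y)-1|/|m(y)|\ge1.$$
*Suppose also that $Y$ is bounded below, and centered if $s>1$. Then $M-1=O(|m|)$, and $M-1\sim m$ when $a=1$ or $s<2$.*

*Proof.* We first find the sign of $m$. The value $s=1$ is excluded, since it forces $p<2$ and $\gamma\in I_p$. For $s<2$,
$$\lambda_p(\gamma)=\frac{2\sin(\pi a/2)\sin(\pi(p/2-s))}{\sin(\pi s)}.$$
If $s<1$, then $s<p/2<1$ and $\lambda_p(\gamma)>0$. If $a<1<s<2$, then $s>1+p/2$ and $\lambda_p(\gamma)<0$. If $1<a<s<2$, then $-1<p/2-s<0$ and $\lambda_p(\gamma)>0$. So $m$ is positive when $s<1$ or $a=1$, and otherwise has the sign of $a-1$. Its order follows because $V$ has a positive limit if $s>2$, while $V(y)\sim2C^2\log y$ if $s=2$.

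If $s>1$, then for any $F\in\mathcal F_{p,\gamma}$, whether or not $\gamma\in I_p$,
$$y(M(y)-1)\to-a\,\mathbb E[Y]\in(-\infty,\infty].\tag{A.3}$$
When $\mathbb E|Y|<\infty$, this follows by dominated convergence from $\big||1-x|^a-1\big|\le K(|x|+|x|^{\max(a,1)})$. When $\mathbb E[Y_-]=\infty$, use dominated convergence on $\{Y>0\}$ and Fatou's lemma on $\{Y<0\}$. Since $m(y)=o(1/y)$ for $s>1$, this settles the case where $s>1$ and $Y$ is not centered.

In the remaining cases, put $h(x)=|1-x|^a-1+ax\mathbb 1_{\{s>1\}}$, so that
$$M(y)-1=\mathbb E[h(Y_+/y)]+\mathbb E[h(-Y_-/y)].$$
On the negative half-line, $h$ is positive if $s<1$. If $s>1$, it has the sign of $a-1$ there, by Bernoulli's inequality. Hence the second expectation is zero or has the sign of $m$. If $Y$ is bounded below, this expectation is $O(1/y)$ for $s<1$, $O(y^{-2})$ for $s>1$, and zero for $a=1$. It therefore suffices to show that $\mathbb E[h(Y_+/y)]\sim m(y)$.

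*Case $a=1$.* Here $h(x)=2(x-1)_+$, and the expectation is $2W(y)\sim2u(y)/g$.

*Case $a\ne1$, $s<2$.* The function $|h'(x)|x^{-s}$ is integrable on $(0,\infty)$, and $\overline F\le Ku$ there. By dominated convergence,
$$\frac{\mathbb E[h(Y_+/y)]}{u(y)}=\int_0^\infty h'(x)\frac{\overline F(xy)}{u(y)}dx\to\int_0^\infty h'(x)x^{-s}dx=a[B(a,s-a)-B(a,1-s)].$$
For $1<s<2$, the last equality uses the analytic continuation
$$B(a,1-s)=\frac1{1-s}+\int_0^1\left((1-x)^{a-1}-1\right)x^{-s}dx.$$
Euler's reflection formula gives $B(a,1-s)/B(a,s-a)=\sin(\pi(s-a))/\sin(\pi s)$. The limit is thus $\lambda_p(\gamma)/g$.

*Case $a\ne1$, $s\ge2$.* Fix $\eta\in(0,1/2)$. Both $\mathbb E[|h(Y/y)|\mathbb 1_{\{Y>\eta y\}}]$ and $y^{-2}(V(y)-V(\eta y))$ are $O(u(y))=o(y^{-2}V(y))$. On $[0,\eta]$ we have $h(x)=\frac12a(a-1)x^2(1+O(\eta))$. Let $y\to\infty$ and then $\eta\to0$. □

The last lemma controls sampling errors without a second-order condition. We write $k=k_n$.

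**Lemma A.3.** *Let $F\in\mathcal F_{p,\gamma}$ with $2a<s$, let $k$ be intermediate, and put $y_n=U_p(n/k)$. Then $\widehat q_n/y_n\to1$ in probability. The ratios $\widehat{\overline F}(\widehat q_n)/\overline F(\widehat q_n)$ and $\widehat W(\widehat q_n)/W(\widehat q_n)$ are $1+O_{\mathbb P}(k^{-1/2})$, and*
$$\frac{\widehat{\overline F}(\widehat q_n)}{\widehat W(\widehat q_n)}=\frac{\overline F(\widehat q_n)}{W(\widehat q_n)}\left(1+\frac{Z_n}{\sqrt k}\right),\qquad Z_n\xrightarrow{d}\mathcal N(0,\sigma_p^2(\gamma)).\tag{A.4}$$
*If $F\in\mathcal F^\circ_{p,\gamma}$, then also $\sup_{y\ge1}|\widehat M(y)-M(y)|=O_{\mathbb P}(n^{-1/2})$.*

*Proof.* For $\tau\in[1/2,2]$ and $j\in\{0,a\}$, let
$$f_{n,\tau,j}(x)=\overline F(y_n)^{-1/2}\left(\frac x{\tau y_n}-1\right)^j\mathbb 1_{\{x>\tau y_n\}}.$$
For each $j$ these functions are monotone in $\tau$, so they form VC-subgraph classes of bounded index. On $[1/2,\infty)$, the measures $\mathbb P(Y/y_n\in\cdot)/\overline F(y_n)$ converge weakly to $sx^{-s-1}dx$, together with their moments of order less than $s$. Hence the expectations $\mathbb E[f_{n,\tau,j}(Y)f_{n,\tau',j'}(Y)]$ converge to continuous limits, uniformly by monotonicity, and the means tend to 0. Since $2a<s$ and $n\overline F(y_n)\sim gk\to\infty$, the envelopes satisfy Lyapunov's condition.

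These facts verify the entropy, $L^2$-equicontinuity, covariance and Lindeberg conditions of the central limit theorem for changing classes (van der Vaart, 1998, Theorem 19.28). Therefore the processes
$$\sqrt k\left(\frac{\widehat{\overline F}(\tau y_n)}{\overline F(\tau y_n)}-1\right),\qquad\sqrt k\left(\frac{\widehat W(\tau y_n)}{W(\tau y_n)}-1\right)$$
converge jointly, for the uniform norm, to centered Gaussian processes with continuous paths. At $\tau=1$ the variances are $1/g$ and $g/g_{2p-1}(\gamma)$, and the covariance is $1/g$.

For fixed $\tau$, dominated convergence gives $\widehat M(\tau y_n)\to1$ in $L^1$. Thus $(n/k)\widehat{\overline F}{}^{(p)}(\tau y_n)\to\tau^{-s}$ in probability. By monotonicity, $\widehat q_n/y_n\to1$ in probability. Evaluating the two processes at $\tau=\widehat q_n/y_n$ gives the ratio bounds and (A.4).

Finally,
$$|1-x/y|^a=(x/y-1)_+^a+(1-x/y)_+^a\mathbb 1_{\{x\ge0\}}+(1-x/y)_+^a\mathbb 1_{\{x<0\}}.$$
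Each of these three families is monotone in $y\ge1$ and has envelope $(1+|x|)^a$. Each is therefore Donsker when $\mathbb E|Y|^{2a}<\infty$. □

## Appendix B Proofs of main results

### B.1 Proof of Theorem 1

i) Suppose that $\Delta=o(\omega_{p,\gamma})$. Lemma A.1i), applied with $\omega(t)=\sup_{v\ge t}\Delta(v)$, gives $\overline F\sim u$ and $M(y)-1=o(\omega_{p,\gamma}(y^s))$. This contradicts Lemma A.2.

For the examples, fix $e_0\in\mathbb R$ and set $\overline F(y)=y^{-s}(1+se_0y^{-s})$ above a large threshold. Spread the remaining mass uniformly over a unit interval below that threshold, placed so that $\mathbb E[Y]=0$ if $s>1$. Lemmas A.2 and A.1ii) give $\Delta=O(\omega_{p,\gamma})$.

ii) Let $\Delta(t)=O(1/t)$. By Lemma A.1, $e(t)=t\,\varepsilon(Ct^\gamma)$ is bounded for large $t$. We have
$$t\,\overline\varepsilon(Ct^\gamma)=\overline e(t),\qquad\text{where }\ \overline e(t)=\int e(x^st)x^{-s}\nu(dx).$$
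As a convolution of a bounded function with an integrable one, $\overline e$ is uniformly continuous in $\log t$. Since $(U_p(t)/C)^s\sim t/g$, linearizing (A.2) gives
$$st\,(\delta_E(t)+\delta_P(t))=g\,\overline e(t/g)-t\,[M(U_p(t))-1]+o(1).\tag{B.1}$$

We average this identity. For a fixed large $t_0$, let $\langle f\rangle_N=(\log N)^{-1}\int_{t_0}^Nf(t)\,dt/t$. The nondecreasing function $T(t)=1/\overline F(Ct^\gamma)$ and its generalized inverse satisfy
$$T(t)=t-e(t)+o(1),\qquad T^\leftarrow(t)=t(1+\delta_E(t))^s=t+st\delta_E(t)+o(1).$$
Young's identity $\int_{t_0}^NT+\int_{T(t_0)}^{T(N)}T^\leftarrow=NT(N)-t_0T(t_0)$, together with $T(N)-N=O(1)$, gives
$$\int_{t_0}^N\left(T(t)+T^\leftarrow(t)-2t\right)dt=O(1).$$
An integration by parts then yields $\langle e\rangle_N=s\langle t\delta_E\rangle_N+o(1)$.

A fixed dilation changes the logarithmic mean of a bounded function by $o(1)$, and $\int x^{-s}\nu(dx)=g/g_p(\gamma/2)$. By dominated convergence, $\langle\overline e(\cdot/g)\rangle_N=[g/g_p(\gamma/2)]\langle e\rangle_N+o(1)$. Averaging (B.1) therefore gives
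$$\langle t\delta_P\rangle_N-\mu_p(\gamma)\langle t\delta_E\rangle_N=-\gamma\,\big\langle t\,[M(U_p(t))-1]\big\rangle_N+o(1).$$
Since $u(U_p(t))\sim g/t$, Lemma A.2 shows that the function averaged on the right eventually has constant sign and modulus at least $|\lambda_p(\gamma)|+o(1)$. This proves (3.1).

For the examples above, $e(t)\to se_0$ and $t[M(U_p(t))-1]\to\lambda_p(\gamma)$. The stated limits follow from (A.2) and (B.1). □

### B.2 Proof of Theorem 2

Here $0<a<1$ and $p/2\le s\le1+p/2<2$. Let $\mathbb H$ be the open upper half-plane, define powers using $\arg z\in[0,\pi]$, and put $\zeta=e^{i\pi p/2}$. We use five classical facts (Akhiezer, 1965; Koosis, 1988; Titchmarsh, 1939).

- **(C1)** If $S$ is holomorphic on $\mathbb H$, $\operatorname{Im}S\le0$, and $iyS(iy)\to1$ as $y\to\infty$, then $S(z)=\mathbb E[(z-Y)^{-1}]$ for some real random variable $Y$. This variable has density $-\operatorname{Im}S/\pi$ on any open interval to which $S$ extends continuously, and $\mathbb P(Y=0)=\lim_{y\downarrow0}iyS(iy)$.
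- **(C2)** (Phragmén–Lindelöf.) Consider a subharmonic function in a sector of opening $\delta\le\pi$. If it is at most $K$ on the boundary and at most $o(|z|^{\pi/\delta})$ at infinity, then it is at most $K$ throughout.
- **(C3)** If $f\not\equiv0$ is holomorphic on $\mathbb H$, and bounded and continuous on $\overline{\mathbb H}$, then $\int_{\mathbb R}(1+x^2)^{-1}\log|f(x)|\,dx>-\infty$.
- **(C4)** A harmonic function on $\mathbb H$ that is bounded below and continuous on $\overline{\mathbb H}$ is the Poisson integral of its boundary values, plus a nonnegative multiple of $\operatorname{Im}z$.
- **(C5)** (Pringsheim.) A power series with nonnegative coefficients and finite radius of convergence $r>0$ is singular at the point $r$.

The function $G(z)=\mathbb E[(z-Y)^a]$ is holomorphic on $\mathbb H$, continuous on $\overline{\mathbb H}$, and $O(1+|z|^a)$. For real $x$,
$$G(x)=\mathbb E[(x-Y)_+^a]+e^{i\pi a}\,\mathbb E[(Y-x)_+^a].\tag{B.2}$$
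Since $e^{i\pi a}-1=2\sin(\pi a/2)\zeta$, it follows that for $y>0$,
$$y^{-a}G(y)=M(y)+2\sin(\pi a/2)\,\zeta\,W(y).\tag{B.3}$$

**Proof of i).** *Step 1: the base distribution.* Let
$$S_0(z)=\frac1{z+\zeta z^{1-s}}=\frac1z-\zeta z^{-1-s}+\zeta^2z^{-2s}S_0(z).$$
The argument of $\zeta z^{1-s}$ lies between $\pi p/2$ and $\pi(1+p/2-s)$, and both numbers belong to $[0,\pi]$. Hence $S_0$ is holomorphic on $\mathbb H$. It is $O(|z|^{s-1})$ at 0 and equivalent to $1/z$ at infinity. Moreover,
$$-\frac{\operatorname{Im}S_0(x)}{|S_0(x)|}=\frac{\operatorname{Im}(\zeta x^{1-s})}{|x+\zeta x^{1-s}|}\ge\frac c{1+|x|^s}\tag{B.4}$$
for $x>0$, and also for $x<0$ if $\gamma$ is interior to $I_p$.

At the endpoints, $\zeta x^{-s}$ is real for $x<0$, and so is $S_0(x)$. If $s=p/2$, then $\zeta x^{-s}=|x|^{-s}$ and $S_0$ has no pole. If $s=1+p/2$, then $\zeta x^{-s}=-|x|^{-s}$ and $S_0$ has a simple pole at $-1$, with residue $1/s$.

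*Step 2: the perturbation.* Choose $r$ with $s\theta<r<s\theta^\star$. In the interior case $r<1$, and we put $\phi(z)=e^{-i\pi r/2}z^r$. At the endpoints $r<1/2$, and we put $\phi(z)=e^{-i\pi r}z^r$, which is real for $z<0$. In both cases $\operatorname{Re}\phi(z)\ge c|z|^r$ on $\overline{\mathbb H}$.

Fix an integer $N\ge5/r$ and, for $R\ge1$, define
$$\chi(z)=\zeta^2z^{-2s}\left(1-e^{-\phi(z/R)}\right)^N,\qquad S(z)=S_0(z)(1-\chi(z)).$$
Since $|1-e^{-\phi}|\le\min(2,|\phi|)$, we have $|\chi(z)|\le K|z|^{-2s}\min(1,|z/R|^5)$. Thus
$$(1+|z|^s)|\chi(z)|\le KR^{-s},$$
with $K$ independent of $R$. Fix $R$ so large that this bound is less than both 1 and the constant in (B.4).

Then $\operatorname{Im}S(x)<0$ wherever (B.4) holds. At the endpoints, $S$ is real on the negative half-line. Its residue $r_0$ at $-1$ is $(1-\chi(-1))/s>0$ if $s=1+p/2$, and we set $r_0=0$ in all other cases.

The harmonic function $\operatorname{Im}[S(z)-r_0/(z+1)]$ is continuous on $\overline{\mathbb H}\setminus\{0\}$ and nonpositive on $\mathbb R\setminus\{0\}$. It tends to 0 at infinity and is $o(1/|z|)$ at 0. By (C2), after the change of variable $z\mapsto-1/z$, it is nonpositive on $\mathbb H$. Hence $\operatorname{Im}S\le0$. By (C1), $S$ is the Cauchy transform of a random variable $Y$ with no atom at 0. If $s=p/2$, then $Y\ge0$.

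*Step 3: the two errors.* By construction,
$$S(z)=\frac1z-\zeta z^{-1-s}+D(z),\qquad|D(z)|\le Ke^{-c|z|^r}\quad(z\in\overline{\mathbb H},\ |z|\ge2).$$
The density of $Y$ is thus $O(|x|^{-1-s})$ for $|x|>2$, which gives the moment assertion. Integrating it gives
$$\overline F(y)=\frac{\sin(\pi p/2)}{\pi s}\,y^{-s}+O(e^{-cy^r}).\tag{B.5}$$

For $z\in\mathbb H$ and real $x$, Euler's Beta integral gives
$$(z-x)^a-z^a=-\frac{\sin(\pi a)}\pi\int_0^\infty v^a\left(\frac1{z+v-x}-\frac1{z+v}\right)dv.$$
For fixed $z$, splitting at $v=|x|/2$ and $v=2|x|$ shows that the integral of the modulus is $O(1+|x|^a\log(2+|x|))$. Since $a<s$, Fubini's theorem applies and yields
$$G(z)=z^a+\frac{\sin(\pi a)}\pi\left[\zeta B(a+1,s-a)z^{a-s}-\int_0^\infty v^aD(z+v)\,dv\right].$$
Let $z\to y>2$ and compare with (B.3). As 1 and $\zeta$ are linearly independent over $\mathbb R$,
$$M(y)=1+O(e^{-cy^r}).\tag{B.6}$$

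Finally, multiply $Y$ by an independent variable $X$ that is uniform on $[1/2,1]$. The product has a continuous distribution. The functions $\overline F(y)$ and $M(y)$ become $\mathbb E[\overline F(y/X)]$ and $\mathbb E[M(y/X)]$, so (B.5) and (B.6) persist, with another positive leading constant in (B.5). Lemma A.1ii) gives $\Delta(t)=O(\exp(-ct^{\gamma r}))$. Since $\gamma r>\theta$, part i) follows.

**Proof of ii).** Suppose that such an $F$ exists. Put $d=2\sin(\pi a/2)C^s/g>0$ and
$$\Psi(z)=-e^{-i\pi a}z^2\left[G(z)-z^a-d\,\zeta z^{a-s}\right].$$
This function is holomorphic on $\mathbb H$, continuous on $\overline{\mathbb H}$, and $O(1+|z|^3)$. It is not identically zero, because $G$ is bounded near 0 and $z^{a-s}$ is not. By Lemma A.1, (A.1) and (B.3),
$$|\Psi(y)|\le K\exp(-cy^{s\theta^\star}),\qquad y>0.$$
In the interior case $s\theta^\star=1$, and this contradicts (C3) applied to $\Psi(z)/(z+i)^3$.

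At an endpoint $s\theta^\star=1/2$, and we also use the positivity of the distribution. For $x<0$, both $e^{-i\pi a}x^a$ and $e^{-i\pi a}\zeta x^{a-s}$ are real. Writing $f=\operatorname{Im}\Psi$ on $\mathbb R$, we get from (B.2)
$$f(x)=\sin(\pi a)\,x^2\,\mathbb E[(x-Y)_+^a]\ge0,\qquad x<0.$$
Applying (C2) to $\log|\Psi(z)e^{c\sqrt z}(z+i)^{-3}|$ gives
$$|\Psi(z)|\le K(1+|z|)^3e^{-c\operatorname{Re}\sqrt z}.\tag{B.7}$$

For an integer $j\ge0$, let $h_j(z)=\operatorname{Im}[(-z)^j\Psi(z)]$ and take $0<\delta<\pi/(j+3)$. By (B.7), $h_j$ is bounded on $\{0\le\arg z\le\pi-\delta\}$. It is nonnegative on the negative half-line and $O(|z|^{j+3})$ at infinity. By (C2), applied to $-h_j$, it is bounded below on the remaining sector as well.

We may therefore apply (C4). The linear term vanishes because $h_j(iy)\to0$, so
$$\pi y\,h_j(iy)=\int_{\mathbb R}\frac{y^2}{x^2+y^2}(-x)^jf(x)\,dx.$$
Let $y\to\infty$. The left side tends to 0 by (B.7). Monotone convergence for $x<0$ and dominated convergence for $x>0$ give
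$$-\int_0^\infty(-x)^jf(x)\,dx=\int_{-\infty}^0|x|^jf(x)\,dx\ge0.\tag{B.8}$$

The function $H(\tau)=-\int_0^\infty\cos(\tau\sqrt x)f(x)\,dx$ is holomorphic in a strip around the real axis and bounded on that axis. By (B.8), its Taylor coefficients at 0 are nonnegative. By (C5), its Taylor series has infinite radius of convergence. Boundedness on $\mathbb R$ then forces $H$ to be constant, and the Riemann–Lebesgue lemma gives $H=0$.

Uniqueness of the cosine transform gives $f=0$ on $(0,\infty)$. Equation (B.8) with $j=0$ then gives $f=0$ on $(-\infty,0)$. Hence $h_0=0$, so $\Psi$ is constant, and it is zero by (B.7). This is a contradiction. □

### B.3 Proof of Theorem 3

The empirical $L^p$-quantile satisfies $\widehat W(\widehat q_n)=(k/n)\widehat M(\widehat q_n)$. For $F\in\mathcal F^\circ_{p,\gamma}$, Lemma A.3 and (A.1) therefore give
$$\frac{g_p(\widehat\gamma_n)}g=M(\widehat q_n)\,\frac{1+\varepsilon(\widehat q_n)}{1+\overline\varepsilon(\widehat q_n)}\left(1+\frac{Z_n+o_{\mathbb P}(1)}{\sqrt k}\right).\tag{B.9}$$
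Put $t_n'=1/(1-\alpha_n')$ and $Q_n(x)=\widehat q_n[t_n'\widehat{\overline F}(\widehat q_n)]^x$. Then $\widetilde q_n^{\,\star}=Q_n(\widehat\gamma_n)$, and
$$\log\frac{Q_n(x)}{U_1(t_n')}=(x-\gamma)\log\left[t_n'\widehat{\overline F}(\widehat q_n)\right]+\gamma\log\frac{\widehat{\overline F}(\widehat q_n)}{\overline F(\widehat q_n)}+\log\frac{(1+\varepsilon(\widehat q_n))^\gamma}{1+\delta_E(t_n')}.\tag{B.10}$$
By Lemma A.3, the first logarithm on the right is $\log d_n+O_{\mathbb P}(1)$ and the second is $O_{\mathbb P}(k^{-1/2})$.

*Existence.* In case i), take the example of Theorem 1i) and $\omega=\omega_{p,\gamma}$. In case ii), take the example of Theorem 2i) with $1/\beta<\theta<\theta^\star$, and $\omega(t)=\exp(-t^\theta)$. These distributions belong to $\mathcal F^\circ_{p,\gamma}$. In both cases $\sqrt k\,\omega(cn/k)\to0$ for all $c>0$ and all $k\le\overline k_n$.

By Lemma A.1, the quantities $\varepsilon(\widehat q_n)$, $\overline\varepsilon(\widehat q_n)$, $M(\widehat q_n)-1$ and $\delta_E(n)$ are all $o_{\mathbb P}(k^{-1/2})$. The two normal limits follow from (B.9), (B.10) and the delta method.

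*Nonexistence.* Suppose that $\overline k_n$, of either form, is admissible for some $F\in\mathcal F^\circ_{p,\gamma}$. Write $x_n=U_1(n)$ and $\eta_n=\overline k_n^{-1/2}\log\overline k_n$, and fix a large constant $\Lambda$. For every sequence $k\in[\overline k_n/\Lambda,\overline k_n]$, admissibility and Lemma A.3 show that the three quantities
$$\log\frac{y\,(gk)^\gamma}{x_n},\qquad\log\frac{n\overline F(y)}{gk},\qquad\log\frac{n\overline F^{(p)}(y)}k\tag{B.11}$$
are $O_{\mathbb P}(\eta_n)$ at $y=\widehat q_n$.

Consequently there is a constant $L$ with the following property: for all large $n$ and every $k$ in this range, some nonrandom $y$ makes all three quantities at most $L\eta_n$ in modulus. Otherwise we could choose $n_j\uparrow\infty$ and $k_{n_j}$ for which no point works with $L=j$, contradicting boundedness in probability.

Now let $k\in[2\overline k_n/\Lambda,\overline k_n/2]$ and $y=x_n(gk)^{-\gamma}$. The points associated with $ke^{sL\eta_n}$ and $ke^{-sL\eta_n}$ lie on either side of $y$. By monotonicity of the two survival functions, uniformly over these $y$,
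$$n(y/x_n)^s\,\overline F(y)=1+O(\eta_n),\qquad g\overline F^{(p)}(y)/\overline F(y)=1+O(\eta_n).\tag{B.12}$$
The first quantity in (B.11) and the consistency of $\widehat q_n$ give $x_n(g\overline k_n)^{-\gamma}\sim U_p(n/\overline k_n)$. For $\Lambda$ large enough, (B.12) therefore holds on $[z_n,4z_n]$, where $z_n=3^\gamma U_p(n/\overline k_n)$.

Regular variation gives $z_{n+1}/z_n\to1$ and $z_n^s=(n/\overline k_n)^{1+o(1)}$. Every large $y$ thus belongs to some interval $[z_n,2z_n]$. For such an $n$, the function $\ell(x)=\log(x^s\overline F(x))$ oscillates by $O(\eta_n)$ on $[y,2y]$.

If $\overline k_n=n^\beta$, then $\eta_n=O(y^{-sr})$ for every $r\in(0,\beta/[2(1-\beta)])$. Summing over dyadic intervals shows that $\ell$ converges and that $\varepsilon(y)=O(y^{-sr})$. By (A.1) and (B.12),
$$M(y)=\frac{1+\overline\varepsilon(y)}{1+\varepsilon(y)}\,\frac{\overline F(y)}{g\overline F^{(p)}(y)}=1+O(y^{-sr}).$$
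Hence $\Delta(t)=O(t^{-r})$. If $\beta>2\kappa/(1+2\kappa)$, we may take $r>\kappa$, which contradicts Theorem 1.

If $\overline k_n=n/(\log n)^\beta$, then eventually $\eta_n\le\exp(-\frac13(n/\overline k_n)^{1/\beta})$. Dyadic summation again shows that $\ell$ converges, so $z_n^s$ has exact order $n/\overline k_n$. Thus $\eta_n\le\exp(-cy^{s/\beta})$. Repeating the argument with this bound gives $\Delta(t)=O(\exp(-ct^{1/\beta}))$. If $\beta\le1/\theta^\star$, this contradicts Theorem 2ii).

*Expectiles.* When $\widehat\gamma_n-\gamma=O_{\mathbb P}(k^{-1/2})$, the extra factor is $[g_2(\gamma)]^{-\gamma}(1+O_{\mathbb P}(k^{-1/2}))$. The nonexistence proof then applies unchanged with $x_n=[g_2(\gamma)]^\gamma U_2(n)$.

For existence, the examples are centered when $\gamma<1$, either by construction or by (A.3) and (B.6). For a centered variable and power 2, we have $M=1+2W$. Lemma A.1ii), used with that power, gives
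$$x_n/U_1(n)=1+O(\omega(cn)+1/n)=1+o(k^{-1/2}),$$
so the normal limit is unchanged. □

### B.4 Proof of Theorem 4

Under $\mathcal H(\gamma,\rho,b)$, we have $\varepsilon\sim(b/\rho)u^{-\rho}$ and $\overline\varepsilon\sim\varepsilon\,g/g_p(\gamma/(1-\rho))$. Hence
$$\frac{gW(y)}{\overline F(y)}=1+\frac b\rho\left(\frac g{g_p(\gamma/(1-\rho))}-1\right)\overline F(y)^{-\rho}(1+o(1)).$$

i) By Lemma A.3 and the assumptions on the pilot estimators,
$$1+B_n(\overline\gamma)=\frac{gW(\widehat q_n)}{\overline F(\widehat q_n)}+o_{\mathbb P}((n/k)^\rho).$$
Since $(1-\alpha_n)\widehat M(\widehat q_n)=\widehat W(\widehat q_n)$, equation (A.4) gives
$$g_p(\widetilde\gamma_n)=\frac{\widehat{\overline F}(\widehat q_n)}{\widehat W(\widehat q_n)}(1+B_n(\overline\gamma))=g\left(1+\frac{Z_n+o_{\mathbb P}(1)}{\sqrt k}\right).$$
The first limit follows by the delta method.

Next, $B_n(\overline\gamma)$ and $B_n(\widetilde\gamma_n)$ are $O_{\mathbb P}(k^{-1/2})$. Thus $T_n=(n/k)\widehat{\overline F}(\widehat q_n)(1+O_{\mathbb P}(k^{-1/2}))$, which tends to $g$ in probability. Both $\Pi_n(d_n)$ and $\Pi_n(1/T_n)$ are then $1+O_{\mathbb P}(k^{-1/2})$, so
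$$\widetilde q_n^{\,\star,\mathrm{RB}}=Q_n(\widetilde\gamma_n)\left(1+O_{\mathbb P}(k^{-1/2})\right).$$
The last term of (B.10) is $O_{\mathbb P}((n/k)^\rho)=O_{\mathbb P}(k^{-1/2})$. This gives the second limit.

ii) By Lemma A.2, there is a sign $\varsigma\in\{-1,1\}$ such that $\varsigma(M-1)\ge cu^\kappa$ eventually. Both $\varepsilon$ and $\overline\varepsilon$ are $o(u^\kappa)$, because $|\rho|>\kappa$. By (B.9), with probability tending to 1,
$$\varsigma\log\frac{g_p(\widehat\gamma_n)}g\ge c\left(\frac kn\right)^\kappa+\frac{\varsigma Z_n-1}{\sqrt k}.$$
The probability of $\{\varsigma Z_n\ge2\}$ has a positive limit. On this event the right side is at least $cn^{-\kappa/(1+2\kappa)}$, whatever the value of $k$. The claim follows because $\widehat\gamma_n$ is consistent by (B.9) and $\log g_p$ is locally Lipschitz.

iii) Take $Y$ from Theorem 2i), with its associated functions $\overline F$, $u$ and $M$. Put $\sigma=s(1-\rho)>s$, and multiply $Y$ by an independent variable with density $\sigma x^{-\sigma-1}$ on $(1,\infty)$. The product has a continuous distribution and a finite moment of order $2a$. Its survival function is
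$$\sigma y^{-\sigma}\int_0^y\overline F(x)x^{\sigma-1}dx=\frac\sigma{\sigma-s}\,u(y)+\sigma y^{-\sigma}(J(\sigma)+o(1)),$$
where
$$J(\sigma)=\int_0^\infty(\overline F(x)-u(x))\,x^{\sigma-1}dx.$$
By (B.5), $J$ is holomorphic for $\operatorname{Re}\sigma>s$. It tends to $-\infty$ as $\sigma\downarrow s$, so its zeros are isolated. Whenever $J(\sigma)\ne0$, the product satisfies $\mathcal H(\gamma,\rho,b)$ for some $b\ne0$.

The function $M$ of the product is
$$1+\sigma y^{-\sigma}\int_0^y(M(x)-1)x^{\sigma-1}dx=1+O(y^{-\sigma}),$$
by (B.6) and the bound $M(x)=O(x^{-a})$ near 0. Equation (B.9), applied to the product, gives $\widehat\gamma_n-\gamma=O_{\mathbb P}(k^{-1/2}+(n/k)^\rho)$. Taking $k=n^{-2\rho/(1-2\rho)}$ completes the proof. □
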